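\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lu}{\underline{l}}
\newcommand{\lo}{\overline{l}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Short Convergence Proof for Adaptive Nash Equilibrium Seeking by High-order Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Yi proved that a distributed adaptive controller steers the outputs of high-order agents with linearly parameterized unknown dynamics to the Nash equilibrium of a game. The pseudogradient is strongly monotone and Lipschitz, the digraph is weight-balanced and strongly connected, and the consensus gain is above a threshold. We give a short, self-contained proof of this theorem. The usual analysis applies monotonicity at the average of the players' estimates and then controls three error terms. We apply it at the players' own strategies, which leaves one error term, and finish by integrating two inequalities. The proof covers the full statement and lowers the gain threshold. A few more lines cover real-time gradients when the tracking loop is fast enough. A two-player example shows that the new threshold cannot be reduced in general by more than a factor of two.
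\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium, adaptive control, embedded design, partial information.
\end{IEEEkeywords}

\section{Introduction}

In distributed Nash equilibrium seeking, a player's cost depends on strategies that it cannot observe. A common remedy is to let each player estimate the whole strategy profile, average this estimate with its neighbors, and evaluate its gradient at the estimate \cite{ye,gadjov}. Such rules were first designed for single integrators and later extended to multiple integrators with disturbances \cite{romano}.

Tang and Yi \cite{tang} treated chains of integrators with unknown, linearly parameterized nonlinearities. They run the dynamics of Gadjov and Pavel \cite{gadjov} as a reference generator, and each agent follows its reference by an adaptive law. Later work has addressed switching graphs with bounded disturbances \cite{huang} and lower-triangular agents \cite{li}, using other controllers.

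The main difficulty in \cite{tang} is that gradients evaluated at different estimates need not form a monotone map. The established solution goes back to \cite{gadjov} and appears in various forms in \cite{saleh,pavel,tatarenko,bianchi}. One splits the stacked estimates into their average and their disagreement, and expands both factors of an inner product along this splitting. This gives one monotone term and three error terms. In \cite{tang}, it leads to exponential stability of the generator under the condition
\begin{align}\label{eq:old}
\alpha>\frac{1}{\lambda_2}\Big(\frac{l^2}{\lu}+l\Big).
\end{align}
Here $\alpha$ is the consensus gain, $\lambda_2$ is the algebraic connectivity, and $\lu$ is the monotonicity constant. The constant $l$ is the larger of the Lipschitz constant $\lo$ of the pseudogradient and that of its extension to the estimates. A weighted Lyapunov function for the whole system and the LaSalle--Yoshizawa theorem then finish the proof. The recent paper \cite{li} still relies on the argument of \cite{gadjov} and on this threshold for its generator.

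This paper makes two contributions. First, we give a simpler proof of the main theorem of \cite{tang}. The inner product in question already has the error of the players' own strategies as one factor, so we do not split that factor. We only compare the other factor with the pseudogradient at those same strategies (Lemma~\ref{lem:key}). One error term remains, and the theorem follows by integration. Second, under the remaining hypotheses of \cite{tang}, the same proof replaces \eqref{eq:old} by the weaker condition
\begin{align}\label{eq:new}
\alpha>\frac{\lo^{\,2}}{\lu\,\lambda_2}.
\end{align}
It also yields the real-time gradient theorem of \cite{tang} under \eqref{eq:new}, for a sufficiently fast tracking loop. We do not revisit the parameter convergence result of that paper.

The controller and the two quadratic functions used below are those of \cite{tang}, and the generator and its quadratic function originate in \cite{gadjov}. Comparing estimates with true strategies is familiar from leader-following schemes such as \cite{ye}. Passing from square integrability to convergence is standard in adaptive control \cite{ioannou,tao}. What is new, to our knowledge, is the use of Lemma~\ref{lem:key} in place of the usual expansion, and the threshold that results.

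Section~\ref{sec:pre} collects two elementary facts, and Section~\ref{sec:form} states the problem. Section~\ref{sec:main} contains the controller and the proofs. Section~\ref{sec:ex} tests the threshold on an example, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\col(\cdot)$ for stacking, $\one$ for the all-one vector in $\R^N$, and $e_i$ for the $i$th unit vector. A map $F$ is $\lu$-strongly monotone if $(a-b)^\top[F(a)-F(b)]\geq\lu\|a-b\|^2$ for all $a,b$.

Consider a digraph $\mathcal G$ on $N\geq2$ nodes with weights $a_{ij}\geq0$ and Laplacian $L$, so that $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$ and $L\one=0$. It is weight-balanced if also $\one^\top L=0$. If it is weight-balanced and strongly connected, then $(L+L^\top)/2$ is the Laplacian of a connected undirected graph. The second smallest eigenvalue $\lambda_2$ of that matrix is positive, and
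\begin{align}\label{eq:gap}
v^\top Lv\geq\lambda_2\|v\|^2\quad\text{whenever }\one^\top v=0.
\end{align}

We also use Barbalat's lemma in the following form \cite{tao}: \emph{a Lipschitz, square integrable function $f$ on $[0,\infty)$ tends to zero.} Indeed, the derivative of $\|f\|^3$ is bounded in modulus by a constant times $\|f\|^2$, so it is integrable. Hence $\|f\|$ has a limit, which must be zero.

\section{Problem formulation}\label{sec:form}

Agent $i\in\{1,\dots,N\}$ has state $x_i=\col(x_{1,i},\dots,x_{n_i,i})\in\R^{n_i}$, scalar input $u_i$, and dynamics
\begin{align}\label{eq:agent}
\begin{split}
\dot x_{j,i}&=x_{j+1,i},\qquad 1\leq j<n_i,\\
\dot x_{n_i,i}&=\theta_i^\top\bm p_i(x_i,t)+u_i,\qquad y_i=x_{1,i}.
\end{split}
\end{align}
The constant vector $\theta_i$ is unknown. The known function $\bm p_i$ is bounded, uniformly in $t$, by a continuous function of $x_i$. To ensure that solutions exist, a point left implicit in \cite{tang}, we take $\bm p_i$ continuous in $x_i$ and measurable in $t$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Uniqueness of solutions is not needed.

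Agent $i$ has a cost $J_i(y_i,y_{-i})$, where $y_{-i}$ lists the other outputs. A profile $y^*$ is a Nash equilibrium if each $y_i^*$ minimizes $J_i(\cdot,y_{-i}^*)$. The pseudogradient is $F=\col(F_1,\dots,F_N)$ with $F_i=\partial J_i/\partial y_i$.

\begin{assumption}\label{ass:game}
Each $J_i$ is continuously differentiable and convex in $y_i$. The map $F$ is $\lu$-strongly monotone and $\lo$-Lipschitz, with $\lu,\lo>0$.
\end{assumption}

\begin{assumption}\label{ass:graph}
The communication digraph $\mathcal G$ is weight-balanced and strongly connected.
\end{assumption}

By convexity, the Nash equilibria are the zeros of $F$. There is exactly one zero $y^*$, because $y\mapsto y-(\lu/\lo^{\,2})F(y)$ is a contraction.

\begin{problem}\label{prob}
Find a distributed controller such that, from every initial state, each maximal closed-loop solution is defined and bounded on $[0,\infty)$ and satisfies $y(t)\to y^*$ as $t\to\infty$.
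\end{problem}

\section{Main Result}\label{sec:main}

We first recall the controller of \cite{tang} and prove the one estimate that we need. We then prove the main theorem and its real-time version.

\subsection{Embedded design}

Agent $i$ stores a vector $\bz^i\in\R^N$. Its $i$th entry $z_i=z_i^i$ is the agent's own virtual strategy, and the other entries estimate those of its opponents. The generator is
\begin{align}\label{eq:gen-i}
\dot\bz^i=-\alpha\sum\nolimits_{j=1}^Na_{ij}(\bz^i-\bz^j)-e_iF_i(\bz^i).
\end{align}
Put $\bz=\col(\bz^1,\dots,\bz^N)$, $z=\col(z_1,\dots,z_N)$, $\bL=L\otimes I_N$, and $R=\operatorname{blockdiag}(e_1,\dots,e_N)$. Then $\|R\|=1$, $R^\top\bz=z$, and $R^\top(\one\otimes v)=v$ for $v\in\R^N$. With $\bm F(\bz)=\col(F_1(\bz^1),\dots,F_N(\bz^N))$, the generator reads
\begin{align}\label{eq:gen}
\dot\bz=-\alpha\bL\bz-R\bm F(\bz).
\end{align}

Let $w=\frac1N\sum_i\bz^i$. We measure the disagreement and the error of the own strategies by
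\begin{align*}
d=\|\bz-\one\otimes w\|,\qquad r=\|z-y^*\|.
\end{align*}
From $L\one=0$, $\one^\top L=0$, and \eqref{eq:gap}, we have
\begin{align}\label{eq:lap}
(\bz-\one\otimes y^*)^\top\bL\bz\geq\lambda_2d^2,\qquad\|\bL\bz\|\leq\|L\|d.
\end{align}

The next lemma says that the players use the exact pseudogradient at their own strategies, up to an error proportional to their disagreement.

\begin{lemma}\label{lem:key}
If $F$ is $\lo$-Lipschitz, then $\|\bm F(\bz)-F(z)\|\leq2\lo d$ for every $\bz$.
\end{lemma}

\begin{IEEEproof}
Both vectors are within $\lo d$ of $F(w)$. For the first, square and sum the inequalities $|F_i(\bz^i)-F_i(w)|\leq\lo\|\bz^i-w\|$. For the second, use $\|z-w\|=\|R^\top(\bz-\one\otimes w)\|\leq d$.
\end{IEEEproof}

It remains to describe the tracking law. Choose $k_i=\col(k_{1i},\dots,k_{n_ii})$ so that $s^{n_i}-k_{n_ii}s^{n_i-1}-\dots-k_{1i}$ is Hurwitz. Let $A_i$ be the companion matrix with ones on the superdiagonal and last row $k_i^\top$. Let $P_i$ be the positive definite solution of $A_i^\top P_i+P_iA_i=-2I$, and let $b_{1i}$ and $b_{2i}$ be the first and last unit vectors of $\R^{n_i}$. For $\e>0$, put
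\begin{align*}
\hat x_i=\col(x_{1,i}-z_i,\ \e x_{2,i},\ \dots,\ \e^{n_i-1}x_{n_i,i}).
\end{align*}
The controller consists of \eqref{eq:gen-i} and
\begin{align}\label{eq:ctr}
\begin{split}
u_i&=-\hat\theta_i^\top\bm p_i(x_i,t)+\e^{-n_i}k_i^\top\hat x_i,\\
\dot{\hat\theta}_i&=\bm p_i(x_i,t)\,b_{2i}^\top P_i\hat x_i.
\end{split}
\end{align}
With $\tilde\theta_i=\theta_i-\hat\theta_i$, substitution in \eqref{eq:agent} gives
\begin{align}\label{eq:err}
\begin{split}
\dot{\hat x}_i&=\e^{-1}A_i\hat x_i-b_{1i}\dot z_i+\e^{n_i-1}b_{2i}\tilde\theta_i^\top\bm p_i,\\
\dot{\tilde\theta}_i&=-\bm p_i\,b_{2i}^\top P_i\hat x_i.
\end{split}
\end{align}
We write $\hat x=\col(\hat x_1,\dots,\hat x_N)$ and $\beta=\max_i\|P_i\|$.

\subsection{Solvability Analysis}

The following theorem contains \cite[Theorem 1]{tang}. Indeed, our assumptions are implied by those made there, and \eqref{eq:old} implies \eqref{eq:new} because $l\geq\lo$.

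\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:game} and \ref{ass:graph} hold, let the $k_i$ be chosen as above, and let $\alpha\lambda_2\lu>\lo^{\,2}$. Then, for every $\e>0$, the controller \eqref{eq:gen-i}, \eqref{eq:ctr} solves Problem~\ref{prob} for the agents \eqref{eq:agent}.
\end{theorem}

\begin{IEEEproof}
Take a maximal solution, defined on $[0,T)$, and let $V_0=\frac12\|\bz-\one\otimes y^*\|^2$. By \eqref{eq:lap}, strong monotonicity between $z$ and $y^*$, and Lemma~\ref{lem:key},
\begin{align}
\dot V_0&\leq-\alpha\lambda_2d^2-(z-y^*)^\top\bm F(\bz)\nonumber\\
&\leq-\alpha\lambda_2d^2-\lu r^2+2\lo rd\ \leq\ -\nu(r^2+d^2)\label{eq:V0}
\end{align}
for a constant $\nu>0$, since $\lo^{\,2}<\alpha\lambda_2\lu$. The same lemma, with \eqref{eq:gen}, \eqref{eq:lap}, and $\|F(z)\|\leq\lo r$, gives
\begin{align}\label{eq:speed}
\|\dot z\|\leq(\alpha\|L\|+2\lo)\,d+\lo r.
\end{align}
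Next let $V_1=\sum_i(\hat x_i^\top P_i\hat x_i+\e^{n_i-1}\|\tilde\theta_i\|^2)$. Along \eqref{eq:err} the terms containing $\bm p_i$ cancel, so
\begin{align}
\dot V_1&=-\frac2\e\|\hat x\|^2-2\sum\nolimits_i\hat x_i^\top P_ib_{1i}\dot z_i\nonumber\\
&\leq-\frac1\e\|\hat x\|^2+\e\beta^2\|\dot z\|^2.\label{eq:V1}
\end{align}

Integrating \eqref{eq:V0} shows that $V_0$ is bounded and $r,d\in L^2[0,T)$. Then $\dot z\in L^2[0,T)$ by \eqref{eq:speed}. Integrating \eqref{eq:V1} now shows that $V_1$ is bounded and $\hat x\in L^2[0,T)$.

As $V_0$ and $V_1$ are bounded, so are $\bz$, $x_i$, and $\hat\theta_i$. By the bound on $\bm p_i$, their derivatives are bounded too. Hence $T=\infty$ and $y$ is Lipschitz. Since $\|y-y^*\|\leq\|\hat x\|+r$ is square integrable, Barbalat's lemma gives $y(t)\to y^*$.
\end{IEEEproof}

\begin{remark}
The saving comes from the second line of \eqref{eq:V0}. If monotonicity is applied at $w$, the factor $z-y^*$ must also be split, and two further error terms appear. One of them is of size $ld^2$ and causes the additive $l$ in \eqref{eq:old}. The proof above also needs no description of the generator's equilibria, no orthogonal change of coordinates, no exponential stability theorem, and no weighted Lyapunov function for the whole system.
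\end{remark}

\begin{remark}
Exponential convergence of the generator \cite[Lemma 1]{tang} was not used, but it follows at once under \eqref{eq:new}. Since $\|w-z\|\leq d$, we have $\sqrt{2V_0}\leq d+\sqrt N(d+r)$. Thus \eqref{eq:V0} gives $\dot V_0\leq-\nu'V_0$ for some $\nu'>0$.
\end{remark}

\begin{remark}
In \cite{tang} it is assumed separately that $\bm F$ is $l_F$-Lipschitz. This is known to hold automatically with $l_F\leq\lo$; see \cite[Lemma 3]{bianchi}. If a smaller $l_F$ is available, Lemma~\ref{lem:key} holds with $\lo+l_F$ in place of $2\lo$, by the same proof. Theorem~\ref{thm:main} then needs only $\alpha\lambda_2>(\lo+l_F)^2/(4\lu)$. The corresponding condition in \cite[Lemma 3]{pavel}, as restated in \cite[Lemma 4]{bianchi}, has an additional term $l_F$ on the right.
\end{remark}

\subsection{Real-time Gradient Extension}

Suppose now that agent $i$ can evaluate its gradient only at its current output. The generator becomes
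\begin{align}\label{eq:gen-rt}
\dot\bz^i=-\alpha\sum\nolimits_{j=1}^Na_{ij}(\bz^i-\bz^j)-e_iF_i(y_i,\bz^i_{-i}),
\end{align}
where $(y_i,\bz^i_{-i})$ is $\bz^i$ with its $i$th entry replaced by $y_i$. The next result contains \cite[Theorem 2]{tang}.

\begin{theorem}\label{thm:rt}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\e^*>0$ such that the controller \eqref{eq:ctr}, \eqref{eq:gen-rt} solves Problem~\ref{prob} for every $\e\in(0,\e^*)$.
\end{theorem}

\begin{IEEEproof}
The vector $\bm F(\bz)$ in \eqref{eq:gen} is perturbed by a vector of norm at most $\lo\|y-z\|\leq\lo\|\hat x\|$. This adds $\lo r\|\hat x\|$ to the bound \eqref{eq:V0} and $\lo\|\hat x\|$ to the bound \eqref{eq:speed}. The Young and Cauchy--Schwarz inequalities therefore give
\begin{align*}
\dot V_0&\leq-\frac\nu2(r^2+d^2)+\frac{\lo^{\,2}}{2\nu}\|\hat x\|^2,\\
\|\dot z\|^2&\leq c\,(r^2+d^2+\|\hat x\|^2),
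\end{align*}
where $c=(\alpha\|L\|+2\lo)^2+2\lo^{\,2}$. Inequality \eqref{eq:V1} is unchanged, so
\begin{align*}
\dot V_0+\dot V_1\leq{}&-\Big(\frac\nu2-\e c\beta^2\Big)(r^2+d^2)\\
&-\Big(\frac1\e-\e c\beta^2-\frac{\lo^{\,2}}{2\nu}\Big)\|\hat x\|^2.
\end{align*}
The constants $\nu$, $c$, and $\beta$ do not depend on $\e$. Both coefficients in parentheses are positive when
\begin{align*}
0<\e<\e^*=\min\Big\{\frac{\nu}{2c\beta^2},\ \frac{2\nu}{\nu^2+\lo^{\,2}}\Big\}.
\end{align*}
Integration shows that $V_0$ and $V_1$ are bounded and that $r$ and $\hat x$ are square integrable on the maximal interval of existence. The last paragraph of the proof of Theorem~\ref{thm:main} now applies unchanged.
\end{IEEEproof}

\section{Example}\label{sec:ex}

We show that the threshold in \eqref{eq:new} is within a factor of two of the best possible one of that form. Take two players with $a_{12}=a_{21}=1$ and
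\begin{align*}
J_1=\tfrac12y_1^2+by_1y_2,\qquad J_2=\tfrac12y_2^2-by_1y_2.
\end{align*}
Then $\lambda_2=2$, $\lu=1$, $\lo^{\,2}=1+b^2$, and $y^*=0$. In the complex variables $\zeta=z_1^1+\mathrm iz_2^2$ and $\eta=z_1^2+\mathrm iz_2^1$, the generator \eqref{eq:gen-i} is
\begin{align*}
\dot\zeta=-(\alpha+1)\zeta+(\alpha+\mathrm ib)\eta,\qquad\dot\eta=\alpha(\zeta-\eta).
\end{align*}
Its characteristic polynomial is $s^2+(2\alpha+1)s+\alpha-\mathrm i\alpha b$. Given $\alpha>0$, choose $b=(2\alpha+1)/\sqrt\alpha$. Then $s_0=\mathrm i\sqrt\alpha$ is a root, and $\eta=\exp(s_0t)$, $\zeta=(1+s_0/\alpha)\eta$ is a solution.

Let $n_i=1$, $\bm p_i=0$, $k_{1i}=-1$, and $\e=1$, so that $\dot y_i=z_i-y_i$. The closed loop has the solution $y_1+\mathrm iy_2=\zeta/(1+s_0)$, which does not tend to zero. On the other hand,
\begin{align*}
\frac{\alpha\lambda_2\lu}{\lo^{\,2}}=\frac{2\alpha}{4\alpha+5+1/\alpha}\longrightarrow\frac12\qquad(\alpha\to\infty).
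\end{align*}
Hence Theorem~\ref{thm:main} becomes false if its gain condition is replaced by $\alpha\lambda_2\lu>\kappa\lo^{\,2}$ with any constant $\kappa<1/2$.

\section{Conclusions}\label{sec:con}

Applying monotonicity at the players' own strategies reduces the main theorem of \cite{tang} to one Lipschitz estimate and the integration of two inequalities. The argument allows a smaller consensus gain and extends to real-time gradients for small $\e$. The best constant $\kappa$ in the gain condition lies between $1/2$ and $1$, and we have not determined it.

\end{document}
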